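\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\ind}[1]{\mathbb{I}_{[#1]}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\shtauc}{\texttt{SHT-AUC}}

\begin{document}

\title{A Coordinatewise Convergence Proof of Stochastic Hard Thresholding
for AUC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
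This paper gives a short, self-contained proof of the theorem of Yang, Zhou,
Lei and Ying that stochastic hard thresholding for AUC maximization
(\shtauc) converges linearly up to a tolerance error. The difficulty is to
cover the whole range $k>(\rho^2-\rho)k_*$, where $k$ and $k_*$ are the
relaxed and target sparsity levels and $\rho$ is the restricted condition
number. The original argument relies on the tight thresholding bound of Shen
and Li, which comes from solving an extremal problem. We replace that problem
by one scalar inequality, which is checked by completing a square and summed
over the coordinates. The resulting constants are slightly better than those
originally stated, and the contraction factor is below one exactly on the
range above.
\end{abstract}

\section{Introduction}

The area under the ROC curve (AUC) is a standard criterion for classifiers
trained on imbalanced data \cite{hanley}. Its empirical version is an average
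over pairs of examples, which is inconvenient for stochastic optimization. For
the square loss, the works \cite{ying,natole} removed the pairs by a saddle
point reformulation. Yang, Zhou, Lei and Ying \cite{yang} then wrote the
objective as an average over single examples and minimized it under an
$\ell_0$ constraint by stochastic iterative hard thresholding \cite{nguyen}.
Their main result \cite[Theorem~1]{yang} says that this algorithm, \shtauc,
approaches any $k_*$-sparse vector $\bw_*$ at a linear rate, up to a tolerance
determined by the block gradients at $\bw_*$.

For results of this kind one must control the hard thresholding operator
$\Hk$, which can move a point away from $\bw_*$. Taking $k$ larger than $k_*$
reduces this effect \cite{jain}, and the effect is measured by bounds of the
form
\begin{equation}\label{eq:expansion}
\norm{\Hk(\bv)-\bw_*}^2\le C\,\norm{\bv-\bw_*}^2 .
\end{equation}
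The work \cite{li} obtained $C=1+2\sqrt{k_*/(k-k_*)}$. Liu and Foygel Barber
\cite{liu} gave a short analysis of objective values through the relative
concavity of $\Hk$, and \cite{devazelhes} turned it into a three-point lemma,
which yields $C=(1-\sqrt{k_*/k})^{-1}$. Shen and Li \cite{shen} found the best
possible $C$. For $k=k_*$ it is the square of the golden ratio, and this case
has other proofs \cite{zhao,traonmilin}.

However, only the best $C$ gives a contraction on the whole range of $k$
allowed in \cite{yang}, and its derivation is the hard part of the theorem.
The proof in \cite{shen} splits the vectors into four blocks and maximizes the
ratio of the two squared distances in \eqref{eq:expansion}. It finds a
stationary point in $\bw_*$, solves a quadratic inequality for the ratio,
compares the averages of two blocks, and finally optimizes over the overlap of
the supports. The analysis in \cite{yang} combines this result with a second
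quoted lemma, from \cite{nguyen}, on the expected effect of a gradient step.

Here we prove the theorem without quoting either result. The contributions are
the following.

$\bullet$ We reduce the thresholding step to the scalar inequality
\eqref{eq:scalar}. In units of the squared threshold, each of the $k$ retained
coordinates gains $1$ and each of the at most $k_*$ coordinates in the support
of $\bw_*$ loses $k/k_*$, so the total is nonnegative. Nothing is optimized,
and the size of the overlap between the supports never appears.

$\bullet$ We bound the gradient step for each sampled block separately, using
only that $M^2\preceq M$ when $0\preceq M\preceq I$. This also settles a point
passed over in \cite{yang}, where an expectation bound stated for a fixed
index set is applied to a set that depends on the sampled block.

$\bullet$ We obtain the theorem under its original hypotheses with slightly
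better constants. The improvement corrects a small slip: the contraction
factor printed in \cite{yang} can exceed one near the lower end of the allowed
range of $k$.

Several ingredients come from earlier work. The overall plan of a thresholding
bound followed by a gradient bound is that of \cite{nguyen,yang}, and our
gradient bound is the quadratic case of the classical co-coercivity argument
used in \cite{nguyen}. The inequality in Lemma~\ref{lem:ht} is due to
\cite{shen}. The square we complete is centered at the stationary point found
there, and a vector form of it appears in \cite{traonmilin}. Comparing entries
with the threshold is a familiar device, used for example in \cite{liu}. What
we believe to be new is the proof through \eqref{eq:scalar}.

\noindent\textbf{Outline of the paper.} Section~\ref{sec:problem} recalls the
problem and the algorithm. Section~\ref{sec:conv} states the theorem and
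compares it with the version in \cite{yang}. Complete proofs are in the
Supplementary Material after the references.

\section{Problem Formulation and Algorithm}\label{sec:problem}

This section fixes the notation and recalls the setting of \cite{yang}.

\subsection{Preliminaries}

Write $[d]=\{1,\dots,d\}$, and let $\ind{\cdot}$ be the indicator of an event.
A vector $\bv\in\R^d$ is $k$-sparse if $\|\bv\|_0=|\supp(\bv)|\le k$. For
$\Omega\subseteq[d]$, the diagonal matrix $\PO$ keeps the coordinates in
$\Omega$ and sets the others to zero. Hard thresholding is the map
$\Hk(\bv)=\mathcal{P}_\Gamma\bv$, where the \emph{retained set} $\Gamma$
consists of exactly $k$ indices with the largest values of $|v_j|$. Ties may
be broken by any fixed rule.

The data are $\bz_j=(\bx_j,y_j)\in\R^d\times\{\pm1\}$ for $j\in[n]$. The two
classes have sizes $n_+,n_-\ge1$ and means $\overline\bx_+,\overline\bx_-$,
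and $r=n_+/n$.

\textbf{Definition of AUC.} The AUC of $\bw$ is the fraction of pairs with
$y_i=1$ and $y_j=-1$ for which $\bw^\top\bx_i>\bw^\top\bx_j$. With the square
loss as a surrogate, one seeks a $k_*$-sparse minimizer of
\begin{equation}\label{eq:F}
F(\bw)=\frac1{n_+n_-}\sum_{y_i=1}\ \sum_{y_j=-1}
\bigl(1-\bw^\top(\bx_i-\bx_j)\bigr)^2 .
\end{equation}

\subsection{Equivalent Reformulation}

\begin{prop}[\cite{yang}]\label{prop:erm}
We have $F(\bw)=\frac1n\sum_{j=1}^n\widetilde f(\bw;\bz_j)$, where
\begin{align*}
\widetilde f(\bw;\bz_j)={}&
\bigl(1+\bw^\top(\overline\bx_--\overline\bx_+)\bigr)^2\\
&+\tfrac1r\bigl(\bw^\top(\bx_j-\overline\bx_+)\bigr)^2\ind{y_j=1}\\
&+\tfrac1{1-r}\bigl(\bw^\top(\bx_j-\overline\bx_-)\bigr)^2\ind{y_j=-1}.
\end{align*}
\end{prop}

Partition $[n]$ into blocks $B_1,\dots,B_m$ of size $b=n/m$. Then
\begin{equation}\label{eq:blocks}
F=\frac1m\sum_{i=1}^m f_{B_i},\qquad
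f_{B_i}(\bw)=\frac1b\sum_{j\in B_i}\widetilde f(\bw;\bz_j).
\end{equation}
Each $f_{B_i}$ is a sum of squares of affine functions, so its Hessian $A_i$
is constant and positive semidefinite.

\subsection{The \shtauc{} Algorithm}

As in \cite{yang}, Algorithm~\ref{alg} runs at a relaxed sparsity level, and
we assume throughout that $1\le k_*\le k\le d$.

\begin{algorithm}[ht]
\caption{\shtauc{} \cite{yang}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} level $k$, step size $\gamma$, a $k$-sparse vector $\bw_0$
\FOR{$t=0,1,2,\dots$}
\STATE Draw $i_t$ uniformly from $[m]$, independently of the past
\STATE $\bw_{t+1}=\Hk\bigl(\bw_t-\gamma\nabla f_{B_{i_t}}(\bw_t)\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We work under the restricted strong convexity (RSC) and restricted strong
smoothness (RSS) assumptions of \cite{yang}, at the same order $s=2k+k_*$.
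Both are required for all $\bw,\bw'$ with $|\supp(\bw)\cup\supp(\bw')|\le s$.

\begin{ass}[RSC]\label{ass:rsc}
For a constant $\rho_s^->0$,
\[
F(\bw')-F(\bw)-\langle\nabla F(\bw),\bw'-\bw\rangle
\ge\tfrac12\rho_s^-\norm{\bw'-\bw}^2 .
\]
\end{ass}

\begin{ass}[RSS]\label{ass:rss}
For a constant $\rho_s^+>0$ and all $i\in[m]$,
\[
\norm{\nabla f_{B_i}(\bw')-\nabla f_{B_i}(\bw)}\le\rho_s^+\norm{\bw'-\bw}.
\]
\end{ass}

Take $\bw=0$ and $\bw'=\bv$, and use
$\bv^\top A_i\bv\le\norm{\bv}\norm{A_i\bv}$. For every $s$-sparse $\bv$ we get
\begin{align}
\frac1m\sum_{i=1}^m\bv^\top A_i\bv&\ge\rho_s^-\norm{\bv}^2,\label{eq:lower}\\
0\le\bv^\top A_i\bv&\le\rho_s^+\norm{\bv}^2\quad(i\in[m]).\label{eq:upper}
\end{align}
In particular, the restricted condition number $\rho=\rho_s^+/\rho_s^-$ is at
least one.

\subsection{General Convergence Results}

The condition $k>(\rho^2-\rho)k_*$ suggests the right parameter. Define
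$\alpha>1$ and $\nu$ by
\begin{equation}\label{eq:alpha}
k=(\alpha^2-\alpha)k_*,\qquad \nu=\frac{\alpha}{\alpha-1}.
\end{equation}
Since $a\mapsto a^2-a$ increases on $[1,\infty)$, the condition says exactly
that $\alpha>\rho$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:rsc} and~\ref{ass:rss} hold, let
$k>(\rho^2-\rho)k_*$, and run Algorithm~\ref{alg} with $\gamma=1/\rho_s^+$.
For every $k_*$-sparse $\bw_*$ and every $t\ge0$,
\begin{equation}\label{eq:main}
\E\norm{\bw_{t+1}-\bw_*}\le\kappa^{t+1}\norm{\bw_0-\bw_*}
+\frac{\sigma_{\bw_*}}{1-\kappa},
\end{equation}
where
\begin{align*}
\kappa&=\sqrt{\nu(1-1/\rho)}<1,\\
\sigma_{\bw_*}&=\frac{\gamma\sqrt\nu}{m}\sum_{i=1}^m
\max_{|\Omega|\le s}\norm{\PO\nabla f_{B_i}(\bw_*)} .
\end{align*}
\end{thm}

\subsection{Comparison with the Original Statement}

\textbf{The constants.} Theorem~1 of \cite{yang} is the same statement with
$\bar\nu=1+k_*/k+\sqrt{k_*/k}$ in place of $\nu$. Write $\bar\kappa$ and
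$\bar\sigma_{\bw_*}$ for the corresponding parameters. Since
$\alpha^2>k/k_*$,
\[
\nu=1+\frac1{\alpha^2-\alpha}+\frac1\alpha
<1+\frac{k_*}k+\sqrt{\frac{k_*}k}=\bar\nu .
\]
Hence $\kappa\le\bar\kappa$ and $\sigma_{\bw_*}\le\bar\sigma_{\bw_*}$, and
\eqref{eq:main} implies the bound of \cite{yang} whenever $\bar\kappa<1$.

\textbf{The range of $k$.} It is asserted in \cite{yang} that
$k>(\rho^2-\rho)k_*$ forces $\bar\kappa<1$. This fails for $\rho=2$, $k_*=2$
and $k=5$, where $\bar\kappa^2=(1.4+\sqrt{0.4})/2>1$, so that the denominator
$1-\bar\kappa$ is negative. Theorem~\ref{thm:main} shows that the range of $k$
is nevertheless correct: replacing $\bar\nu$ by $\nu$ makes the statement true
on all of it.

\textbf{Scope.} The theorem applies to any valid constants $\rho_s^\pm$. Their
estimation for Gaussian data \cite[Theorem~2]{yang} is a separate question,
which we do not revisit.

\section{Conclusion}

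We proved the linear convergence of \shtauc{} up to a tolerance error for all
$k>(\rho^2-\rho)k_*$. After writing $k=(\alpha^2-\alpha)k_*$, the thresholding
step becomes a sum of scalar inequalities, and the contraction factor is below
one because $\alpha>\rho$.

\clearpage
\onecolumn

\section{Supplementary Material}

We now prove Proposition~\ref{prop:erm} and Theorem~\ref{thm:main}. Neither
proof relies on a cited result.

\subsection{Proof of Proposition~\ref{prop:erm}}

\begin{proof}
This is the computation of \cite{yang} in probabilistic form. Draw $X$ and
$X'$ independently and uniformly from the positive and the negative examples.
A second moment is the squared mean plus the variance, so
\[
F(\bw)=\E\bigl(1-\bw^\top X+\bw^\top X'\bigr)^2
=\bigl(1+\bw^\top(\overline\bx_--\overline\bx_+)\bigr)^2
+\Var(\bw^\top X)+\Var(\bw^\top X').
\]
As $n_+=rn$ and $n_-=(1-r)n$, these three terms are the averages over
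$j\in[n]$ of the three terms of $\widetilde f(\bw;\bz_j)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

One lemma is needed. Recall that $\alpha^2-\alpha=k/k_*\ge1$ and
$\nu=\alpha/(\alpha-1)$.

\begin{lem}\label{lem:ht}
Let $\bu=\Hk(\bv)$ have retained set $\Gamma$, let $\bw$ be $k_*$-sparse, and
let $\Omega\supseteq\Gamma\cup\supp(\bw)$. Then
\[
\norm{\bu-\bw}\le\sqrt\nu\,\norm{\PO(\bv-\bw)} .
\]
\end{lem}

\begin{proof}
Let $\tau=\min_{j\in\Gamma}|v_j|$. We claim that for every coordinate $j$,
\begin{equation}\label{eq:scalar}
D_j:=\alpha(v_j-w_j)^2-(\alpha-1)(u_j-w_j)^2
\ \ge\ \tau^2\Bigl(\ind{j\in\Gamma}-\frac{k}{k_*}\,\ind{w_j\ne0}\Bigr).
\end{equation}
\begin{itemize}
\item If $j\in\Gamma$, then $u_j=v_j$, so
$D_j=(v_j-w_j)^2\ge0\ge\tau^2(1-k/k_*)$. When $w_j=0$ we have
$D_j=v_j^2\ge\tau^2$.
\item If $j\notin\Gamma$, then $u_j=0$ and $|v_j|\le\tau$, so
$D_j=(w_j-\alpha v_j)^2-(\alpha^2-\alpha)v_j^2\ge-\tau^2k/k_*$. When $w_j=0$
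we have $D_j=\alpha v_j^2\ge0$.
\end{itemize}
Now sum \eqref{eq:scalar} over $\Omega$, outside of which $\bu-\bw$ vanishes:
\[
\alpha\norm{\PO(\bv-\bw)}^2-(\alpha-1)\norm{\bu-\bw}^2
\ \ge\ \tau^2\Bigl(k-\frac{k}{k_*}\|\bw\|_0\Bigr)\ \ge\ 0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\alpha>\rho$, we have $\kappa^2=(1-1/\rho)/(1-1/\alpha)<1$.

Condition on $i_0,\dots,i_{t-1}$. Put $\be=\bw_t-\bw_*$ and
$g_i=\max_{|\Omega|\le s}\norm{\PO\nabla f_{B_i}(\bw_*)}$. If $i_t=i$, then
$\bw_{t+1}=\Hk(\bv)$, where
\[
\bv-\bw_*=(I-\gamma A_i)\be-\gamma\nabla f_{B_i}(\bw_*).
\]
Let $\Gamma$ be the retained set and
$\Omega=\Gamma\cup\supp(\bw_t)\cup\supp(\bw_*)$, so that $|\Omega|\le s$ and
$\PO\be=\be$. By \eqref{eq:upper}, the symmetric matrix
$M=\PO(I-\gamma A_i)\PO$ has its eigenvalues in $[0,1]$. Therefore
\begin{equation}\label{eq:grad}
\norm{\PO(I-\gamma A_i)\be}^2=\be^\top M^2\be\le\be^\top M\be
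=\norm{\be}^2-\gamma\,\be^\top A_i\be .
\end{equation}
Lemma~\ref{lem:ht} and the triangle inequality give
\[
\norm{\bw_{t+1}-\bw_*}\le
\sqrt\nu\,\sqrt{\norm{\be}^2-\gamma\,\be^\top A_i\be}+\gamma\sqrt\nu\,g_i .
\]
The set $\Omega$, which depends on $i$, no longer appears. Average over $i$,
using the concavity of the square root and \eqref{eq:lower}:
\[
\E\bigl[\norm{\bw_{t+1}-\bw_*}\bigm| i_0,\dots,i_{t-1}\bigr]
\le\sqrt{\nu(1-\gamma\rho_s^-)}\,\norm{\be}+\sigma_{\bw_*}
=\kappa\norm{\bw_t-\bw_*}+\sigma_{\bw_*}.
\]
Taking expectations and iterating gives \eqref{eq:main}, because
$\sum_{j=0}^t\kappa^j\le1/(1-\kappa)$.
\end{proof}

\subsection{A Remark on Other Convex Losses}

Theorem~\ref{thm:main} concerns the AUC objective, but the proof extends to
any convex differentiable blocks satisfying Assumptions~\ref{ass:rsc}
and~\ref{ass:rss}. The extension uses co-coercivity
\cite[Theorem~2.1.5]{nesterov}: a convex function $h$ on a Euclidean space
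with $L$-Lipschitz gradient satisfies
$\norm{\nabla h(\bw)-\nabla h(\bw')}^2\le
L\langle\nabla h(\bw)-\nabla h(\bw'),\bw-\bw'\rangle$.
Replace $A_i\be$ by $\Delta_i=\nabla f_{B_i}(\bw_t)-\nabla f_{B_i}(\bw_*)$,
and let $h$ be the restriction of $f_{B_i}$ to vectors supported in $\Omega$.
Then $\gamma\norm{\PO\Delta_i}^2\le\langle\be,\Delta_i\rangle$, so
\[
\norm{\be-\gamma\PO\Delta_i}^2\le\norm{\be}^2-\gamma\langle\be,\Delta_i\rangle,
\]
which replaces \eqref{eq:grad}. Adding Assumption~\ref{ass:rsc} for the pairs
$(\bw_t,\bw_*)$ and $(\bw_*,\bw_t)$ gives
$\frac1m\sum_i\langle\be,\Delta_i\rangle\ge\rho_s^-\norm{\be}^2$, which
replaces \eqref{eq:lower}. The rest of the proof is unchanged.

\end{document}
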